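# Fully Distributed Adaptive Consensus of Uncertain Lipschitz Agents on Rooted Directed Graphs Reduces to a Two-Agent Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when identical agents with a constant input matrix and an uncertain Lipschitz drift can reach consensus, at finite worst-case quadratic cost, without global information. The drift may vary with time and is known only through a compact set of matrices that bounds its increments. If any centralized causal controller solves this problem for two agents, then one adaptive relative-state protocol solves it on every fixed directed graph containing a directed spanning tree. The exact condition is a convex, generally nonquadratic, version of the known linear matrix inequality. The protocol has one nondecreasing weight per edge and exchanges no controller states. Each weight carries a logarithmic factor with its own exponent. The exponents must be linearly independent over the rationals, which independent uniform draws ensure with probability one. In a four-dimensional example, coupling through a common linear gain fails beyond a finite uncertainty level, while the new protocol tolerates every level.

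## I. Introduction

Consensus theory asks how agents that observe only their neighbors can be brought to agreement. For integrators, the answer depends on the graph alone, which must contain a directed spanning tree [2], [3]. Unstable linear agents also need sufficiently strong coupling. The strength required by the standard design depends on the Laplacian spectrum [4], which no single agent knows.

Li, Ren, Liu and Fu [1], building on the edge-based adaptation of [5], removed this global information. In their protocol each coupling weight integrates a squared local error. It synchronizes stabilizable linear agents on all connected undirected graphs, and it synchronizes Lipschitz agents when a linear matrix inequality (LMI) is feasible. The linear theory has since been extended to directed graphs [6], disturbances and output feedback [7]–[9], and stochastic agents [10]. For nonlinear agents, adaptive designs exploit a quadratic inequality, diagonal dominance or triangular structure [11]–[13]. Necessary and sufficient conditions are known for local exponential synchronization, with global results in special cases [14].

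These works do not say which Lipschitz agents admit a fully distributed protocol at all. An obvious requirement is that two agents can be synchronized by some controller. This is much weaker than the LMI, because robust stabilization may require nonlinear feedback [15]. However, nonlinear two-agent feedback cannot simply be placed on every edge. Its values can cancel around a cycle, so that the weights grow while the disagreement stays unchanged.

We prove that the obvious requirement is nevertheless sufficient. Throughout, the agents are identical and globally Lipschitz, and the graph is fixed.

1. Theorem 1 shows that a coupling function satisfying one inequality for a pair of agents synchronizes every network with a directed spanning tree. The weights of [1] need only be multiplied by logarithmic factors with rationally independent exponents.
2. Theorem 2 treats a constant input matrix and an unknown time-varying drift whose increments are bounded by a compact matrix set. It shows that such a coupling function exists exactly when two agents can be synchronized causally at finite worst-case quadratic cost. Thus the size of the network, the direction of its edges and the lack of global information do not reduce the tolerable uncertainty.
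3. Example 1 shows that the tolerable uncertainty can be unlimited when it is finite for every common linear gain, whatever law generates the weights.

The proof uses no Lyapunov function for the network. If the weights were unbounded, their growth orders would satisfy a balance condition on every cycle and at every node. We show that these conditions force a rational relation among the exponents.

Several ingredients have precedents. The pair inequality is a minimum-phase property of the kind used in high-gain adaptive control [17]. The balance conditions have the form "an extremum is attained twice," familiar from tropical geometry [18]. The passage from a stabilizing controller to a convex Lyapunov function follows the idea of Blanchini [16]. The new step is the passage from two agents to an unknown network.

Section II proves the network theorem, and Section III derives the exact condition. Extensions and examples occupy Sections IV and V, and Section VI concludes.

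*Notation.* The Euclidean norm is $|\cdot|$, and $\|\cdot\|_T$ is the norm of $L^2[0,T]$. The vector of ones is $\mathbf 1$. For $v=(v_1,\dots,v_N)$ with $v_i\in\mathbb R^p$, let $\operatorname{osc}v=\max_{i,j}|v_i-v_j|_\infty$.

## II. Adaptive Consensus with Nonlinear Coupling on Directed Graphs

The network consists of $N\ge2$ agents

$$\dot x_i=f(t,x_i)+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^p. \tag{1}$$

The drift $f$ is measurable in $t$ and globally Lipschitz in $x$, uniformly in $t$, and $f(\cdot,0)$ is locally bounded. After discarding redundant inputs and changing coordinates, we may write $x=(y,z)$ with $y\in\mathbb R^p$ and $Bu=(u,0)$.

The directed graph $\mathcal G$ has $m$ edges and no loops. An edge $e=(j,i)$ means that agent $i$ measures $x_i-x_j$. We then write $e\to i$ and $a_{ij}=1$; otherwise $a_{ij}=0$. Edge quantities are indexed by either $e$ or $ij$. The graph is *rooted* if it contains a directed spanning tree. A *chain* is a path in which edge directions are ignored.

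For the drift $Ax+D_1\psi(x)$, where $\psi$ has Lipschitz constant $\gamma$, the protocol of [1] is

$$u_i=F\sum_{j}a_{ij}c_{ij}(x_i-x_j),\qquad \dot c_{ij}=\kappa_{ij}a_{ij}|F(x_i-x_j)|^2. \tag{2}$$

For comparison, we recall its guarantee, with the scaling matrix of [1] set to the identity.

**Lemma 1 ([1]).** *Let $\mathcal G$ be undirected and connected, with $\kappa_{ij}=\kappa_{ji}>0$ and $c_{ij}(0)=c_{ji}(0)$. If $Q>0$ and $\tau>0$ satisfy*

$$AQ+QA^\top-\tau BB^\top+\gamma^2D_1D_1^\top+Q^2<0, \tag{3}$$

*then (2) with $F=-B^\top Q^{-1}$ achieves consensus, and the weights converge.*

We replace the linear gain by a coupling function

$$\sigma(\xi)=y-\phi(z),\qquad \xi=(y,z),$$

and give each weight its own growth order:

$$
\begin{aligned}
u_i&=-\sum_j a_{ij}c_{ij}\,\sigma(x_i-x_j),\qquad c_{ij}=\rho_{ij}(\ln\rho_{ij})^{\theta_{ij}},\\
\dot\rho_{ij}&=\kappa_{ij}a_{ij}|\sigma(x_i-x_j)|^2 .
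\end{aligned}\tag{4}
$$

Here $\kappa_{ij}>0$, $\theta_{ij}\in(0,1)$ and $\rho_{ij}(0)\ge3$ are chosen by agent $i$. Setting $\theta_{ij}=0$ and $\sigma(\xi)=-F\xi$ would give back (2).

**Definition 1.** The function $\sigma$ is *admissible for $f$ with constant $g$* if $\phi(0)=0$, both $\phi$ and $f(t,\cdot)$ have Lipschitz constant at most $g$, and

$$\|x-x'\|_T\le g\big(|x(0)-x'(0)|+\|\sigma(x-x')\|_T\big) \tag{5}$$

for all $T$ and all pairs $x,x'$ of solutions of (1) with arbitrary locally integrable inputs.

This property involves two agents and no graph. We measure the performance of a network by

$$J=\int_0^\infty\Big(\sum_{i,j}|x_i-x_j|^2+\sum_i|u_i|^2\Big)dt. \tag{6}$$

We need a quantitative form of a standard fact about time-varying averaging; compare [19].

**Lemma 2.** *Let $\Phi(t,s)$, $t\ge s$, be the transition matrix of $\dot v_i=-\sum_ja_{ij}k_{ij}(t)(v_i-v_j)$, with measurable weights $0\le k_{ij}\le\bar k$. Then $\operatorname{osc}(\Phi(t,s)v)\le\operatorname{osc}v$. If $\mathcal G$ is rooted and $k_{ij}\ge\underline k>0$ on every edge, then*

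$$\operatorname{osc}(\Phi(t,s)v)\le2\exp(-\lambda(t-s))\operatorname{osc}v,\qquad \lambda=\frac{\bar k}{N}\Big(\exp(-N)\frac{\underline k}{\bar k}\Big)^N. \tag{7}$$

*Proof.* It suffices to treat scalar $v_i$. Let $\mathcal L(t)$ be the weighted Laplacian. The matrix $N\bar kI-\mathcal L(t)$ is nonnegative, so the Peano–Baker series gives, entrywise,

$$\exp(N\bar k(t-s))\,\Phi(t,s)\ge I+\int_s^t(N\bar kI-\mathcal L(\tau))\,d\tau .$$

Also $\Phi\mathbf 1=\mathbf 1$. Hence $\Phi$ is stochastic, which proves the first claim.

For $t-s=1/\bar k$, the diagonal entries of $\Phi$ and the entries corresponding to edges are at least $\exp(-N)\underline k/\bar k$. For $t-s=N/\bar k$, every entry in the column of a root is therefore at least $\mu=(\exp(-N)\underline k/\bar k)^N$. Such a stochastic matrix contracts $\operatorname{osc}$ by the factor $1-\mu$. Iterating and using $\exp(\mu)<2$ gives (7). ∎

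**Theorem 1.** *Let $\mathcal G$ be rooted, let $\sigma$ be admissible for $f$ with constant $g$, and let the $m$ exponents $\theta_e$ be linearly independent over $\mathbb Q$. Then every solution of (1), (4) exists for all $t\ge0$ and satisfies $x_i-x_j\to0$ and $u_i\to0$. Every weight converges to a finite value.*

*Moreover, $J$ and the weights have a bound that depends only on $n$, $\mathcal G$, $g$, the parameters $\kappa_e,\theta_e$, and an upper bound on $|x_i(0)-x_j(0)|$ and $\rho_e(0)$.*

*Proof.* The closed loop is locally Lipschitz in its state and has a unique maximal solution. Fix $T$ in its interval of existence and write $\|\cdot\|=\|\cdot\|_T$. For $e=(j,i)$, put $\sigma_e=\sigma(x_i-x_j)$. Define

$$S=\max_e\rho_e(T),\quad \Lambda=\ln S>1,\quad \bar c=S\Lambda,\quad X(t)=\max_{i,j}|x_i-x_j|,\quad \bar X=\max_{[0,T]}X .$$

On $[0,T]$, each $c_e$ is nondecreasing and $\rho_e\le c_e\le\bar c$. The letter $C$ denotes constants depending only on the data listed in the theorem. Our aim is to prove $S\le C$.

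**Step 1: Comparison along chains.** By (4), $\kappa_e\|\sigma_e\|^2=\rho_e(T)-\rho_e(0)$. Thus (5) gives $\|x_i-x_j\|^2\le C\rho_e(T)$ for $e=(j,i)$. Relative states add along chains, and $|\sigma(\xi)|\le(1+g)|\xi|$. Consequently,

$$\|X\|^2\le CS,\qquad \rho_e(T)\le C_1\max_{e'\in P}\rho_{e'}(T) \tag{8}$$

for every chain $P$ joining the ends of $e$, where $C_1$ depends only on the same data.

**Step 2: A pointwise bound.** The input does not enter the equation for $z$, so $|\dot z_i-\dot z_j|\le gX$. Hence

$$|z_i-z_j|^2\le C+2g\|X\|^2\le CS\quad\text{on }[0,T].$$

Let $f^y$ denote the first $p$ components of $f$. Then

$$\dot y_i=-\sum_ja_{ij}c_{ij}(y_i-y_j)+h_i,\qquad h_i=f^y(t,x_i)+\sum_ja_{ij}c_{ij}\phi(z_i-z_j).$$

By variation of constants and the first part of Lemma 2, almost everywhere

$$\frac d{dt}\operatorname{osc}y\le\operatorname{osc}h\le C(\bar c\sqrt S+\bar X).$$

Multiply by $3(\operatorname{osc}y)^2$, use $\operatorname{osc}y\le X$, and integrate. By (8),

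$$(\operatorname{osc}y)^3\le C+CS(\bar c\sqrt S+\bar X).$$

Since $X\le C(\operatorname{osc}y+\sqrt S)$, we get $\bar X^3\le C(\bar cS^{3/2}+S\bar X)$. Therefore

$$\bar X\le C\,\bar c^{\,1/3}S^{1/2}. \tag{9}$$

Also, $\sigma_e$ is absolutely continuous because $\phi$ is Lipschitz. For $e=(j,i)$, almost everywhere

$$\dot\sigma_e=u_i-u_j+w_e,\qquad |w_e|\le CX. \tag{10}$$

**Step 3: The inputs nearly agree.** We claim that for every $K>0$ there is a constant $C_K$, depending only on $K$ and the data, such that

$$\|\operatorname{osc}u\|\le C_K\,S^{3/2}\Lambda^{-K}. \tag{11}$$

Set $K_0=1$ and $K_{r+1}=2N(K_r+1)+2K+2$, and let $s_r=S\Lambda^{-K_r}$. The $m+1$ bands $(s_{r+1},s_r)$, $0\le r\le m$, are disjoint. By monotonicity, the times at which a given $\rho_e$ lies in a given band form an interval. Cutting $[0,T]$ at the endpoints of these intervals leaves at most $2m(m+1)+1$ open intervals. It suffices to prove (11) on one of them, say $I$.

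There are only $m$ edges, so some band $(s_{r+1},s_r)$ contains no $\rho_e$ during $I$. By continuity, each edge is either *strong*, with $\rho_e\ge s_r$ throughout $I$, or *weak*, with $\rho_e\le s_{r+1}$ throughout $I$.

Put $\tilde c_e=c_e$ on strong edges and $\tilde c_e=s_r$ on weak edges. These auxiliary weights are nondecreasing and lie in $[s_r,\bar c]$. Let

$$\tilde u_i=-\sum_{e\to i}\tilde c_e\sigma_e,\qquad d=u-\tilde u .$$

Only weak edges contribute to $d$, and they satisfy $\kappa_e\int_I|\sigma_e|^2\le s_{r+1}$. Thus

$$\|d\|_{L^2(I)}\le C\bar c\sqrt{s_{r+1}}=CS^{3/2}\Lambda^{1-K_{r+1}/2}.$$

By (10), $\tilde u$ itself obeys a forced averaging equation:

$$\dot{\tilde u}_i=-\sum_{e=(j,i)}\tilde c_e(\tilde u_i-\tilde u_j)-\sum_{e=(j,i)}\tilde c_e(d_i-d_j+w_e)-\sum_{e\to i}\dot{\tilde c}_e\sigma_e . \tag{12}$$

Lemma 2 applies with a rate $\lambda$ satisfying $\bar c/\lambda\le C\Lambda^{N(K_r+1)}$. The initial value and the forcing terms have the following bounds.

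- The value of $\tilde u$ at the start of $I$ is at most $C\bar c\bar X$.
- The second sum in (12) has $L^2(I)$ norm at most $C\bar c(\|d\|_{L^2(I)}+\sqrt S)$.
- The third sum has $L^1(I)$ norm at most $C\bar c\bar X$, because the weights are monotone.

The kernel $\exp(-\lambda t)$ has $L^1$ norm $1/\lambda$ and $L^2$ norm $1/\sqrt{2\lambda}$. Variation of constants and Young's convolution inequality give

$$\|\operatorname{osc}\tilde u\|_{L^2(I)}\le C\frac{\bar c\bar X}{\sqrt\lambda}+C\frac{\bar c}{\lambda}\big(\|d\|_{L^2(I)}+\sqrt S\big).$$

By (9), $\sqrt{\bar c}\,\bar X\le CS^{4/3}\Lambda$. Adding back $d$, we obtain

$$\|\operatorname{osc}u\|_{L^2(I)}\le C\Lambda^{N(K_r+1)}\Big(S^{4/3}\Lambda+S^{3/2}\Lambda^{1-K_{r+1}/2}\Big).$$

The second contribution equals $CS^{3/2}\Lambda^{-K}$. The first is at most $C_KS^{3/2}\Lambda^{-K}$, since every power of $\ln S$ is $O(S^{1/6})$. This proves (11).

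**Step 4: Growth orders.** Suppose that $S$ has no bound of the asserted kind. Then there is a sequence of systems, solutions and times $T$, all with the same data, along which $S\to\infty$. Passing to a subsequence, we may assume that the limits

$$\alpha_e=\lim\frac{\ln(S/\rho_e(T))}{\ln\Lambda}\in[0,\infty],\qquad b_0=\lim\frac{\ln(\|u_1\|/S^{3/2})}{\ln\Lambda}\in[-\infty,1]$$

exist and that $\min_e\alpha_e=0$. The bound $b_0\le1$ follows from $\|u_1\|\le C\bar c\sqrt S$. Because (11) holds for every $K$, replacing $u_1$ by any $u_i$ gives the same limit $b_0$.

The adaptive law determines the energy of each coupling term exactly:

$$\|c_e\sigma_e\|^2=\frac1{\kappa_e}\int_{\rho_e(0)}^{\rho_e(T)}\rho^2(\ln\rho)^{2\theta_e}\,d\rho . \tag{13}$$

If $\alpha_e<\infty$, then $\ln\rho_e(T)/\Lambda\to1$, and (13) is eventually within constant factors of $\rho_e(T)^3\Lambda^{2\theta_e}$. In all cases it is at most $C\rho_e(T)^3\Lambda^2$. Hence

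$$b_e:=\lim\frac{\ln(\|c_e\sigma_e\|/S^{3/2})}{\ln\Lambda}=\theta_e-\tfrac32\alpha_e, \tag{14}$$

with $b_e=-\infty$ when $\alpha_e=\infty$. These orders satisfy two conditions.

- **Chain condition.** If a chain $P$ joins the ends of $e$, then $\alpha_e\ge\min_{e'\in P}\alpha_{e'}$. This follows from (8).
- **Node condition.** For each $i$, the maximum of the list $b_0,(b_e)_{e\to i}$ is either $-\infty$ or attained at least twice. Indeed, $u_i+\sum_{e\to i}c_e\sigma_e=0$, so the norm of any one term is at most the sum of the norms of the others.

**Step 5: The conditions are incompatible.** Let $0=\alpha^{(1)}<\dots<\alpha^{(q)}$ be the distinct finite values of $\alpha_e$, and put $\alpha^{(q+1)}=\infty$. Let $G_k$ be the undirected graph on all $N$ nodes formed by the edges with $\alpha_e\ge\alpha^{(k)}$.

For $k\le q$, the chain condition shows that an edge with $\alpha_e=\alpha^{(k)}$ joins different components of $G_{k+1}$. Thus $G_{k+1}$ has more components than $G_k$. It follows that $G_{q+1}$ has at least $q+1$ components, and so $q\le N-1$.

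Fix a directed spanning tree. Every component of $G_{q+1}$ that does not contain its root is entered by a tree edge, and this edge has finite $\alpha_e$. Hence at least $q$ different nodes have an incoming edge with $b_e>-\infty$.

Suppose first that $b_0=-\infty$. At each of these $q$ nodes, the node condition gives distinct incoming edges $e,e'$ with $b_e=b_{e'}>-\infty$. By (14),

$$\theta_e-\theta_{e'}\in\operatorname{span}_{\mathbb Q}\{\alpha^{(2)},\dots,\alpha^{(q)}\}.$$

Different nodes have disjoint sets of incoming edges, so these $q$ differences are linearly independent over $\mathbb Q$. They lie in a space of dimension at most $q-1$, a contradiction.

Suppose instead that $b_0$ is finite. Then the node condition gives a tie at each of the $N$ nodes. Each tie places a number $\theta_e-\theta_{e'}$ or $\theta_e$, formed from edges entering that node, in

$$\operatorname{span}_{\mathbb Q}\{b_0,\alpha^{(2)},\dots,\alpha^{(q)}\}.$$

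These $N$ numbers are linearly independent, while the space has dimension at most $q\le N-1$. This is again a contradiction. Hence $S\le C$.

**Step 6: Convergence.** The bound on $S$ is independent of $T$. By (9), the relative states and the inputs are bounded. Since $f$ is globally Lipschitz, the solution exists for all time. The weights are monotone and bounded, so they converge.

By (8) and $|u_i|\le CX$, we have $J\le C$. Each $x_i-x_j$ is square integrable and has a bounded derivative, so it tends to zero. Then $u_i\to0$ as well. ∎

**Remark 1.** The exponents require no coordination. If each agent draws its own independently and uniformly from $(0,1)$, the hypothesis holds with probability one, because the exceptional set is a countable union of hyperplanes. One successful draw works for every initial state and every drift for which $\sigma$ is admissible. Reciprocal square roots of distinct primes are a deterministic choice. No agent needs to know $N$, $g$, a root or a spanning tree.

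**Remark 2.** The bound on the weights comes from an argument by contradiction and is not explicit. Logarithmic factors separate slowly, so it may be very large.

## III. Exact Solvability for Agents with Uncertain Lipschitz Nonlinearity

Let $\Omega$ be a nonempty compact set of $n\times n$ matrices. Let $\mathcal F(\Omega)$ consist of the drifts in (1) that satisfy

$$f(t,x)-f(t,x')\in\{M(x-x'):M\in\Omega\}\quad\text{for all }t,x,x'. \tag{15}$$

The agents of [1] are covered by $\Omega=\{A+D_1\Delta:\Delta^\top\Delta\le\gamma^2I\}$. More structure can be retained by taking $\Omega$ to be a convex set containing the Jacobians of $f$.

A *causal rule* for two agents with given initial states assigns locally integrable inputs $u_1,u_2$ to each $f\in\mathcal F(\Omega)$. Drifts that agree before time $t$ must receive inputs that agree almost everywhere before time $t$. Such a rule may use both absolute states, unlimited memory and the entire past of the drift.

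**Theorem 2.** *The following statements are equivalent.*

*(i) For two agents and each pair of initial states, some causal rule achieves*

$$\sup_{f\in\mathcal F(\Omega)}\int_0^\infty\big(|x_1-x_2|^2+|u_1-u_2|^2\big)dt<\infty. \tag{16}$$

*(ii) There are $\beta>0$ and a strongly convex function $V$, with globally Lipschitz gradient and $V(s\xi)=s^2V(\xi)$ for all real $s$, such that*

$$\nabla V(\xi)^\top M\xi-|B^\top\nabla V(\xi)|^2\le-\beta|\xi|^2\quad\text{for all }\xi\in\mathbb R^n,\ M\in\Omega. \tag{17}$$

*(iii) Some $\sigma$ is admissible for all $f\in\mathcal F(\Omega)$ with a common constant.*

*(iv) For some Lipschitz $\sigma$, protocol (4) achieves consensus with convergent weights for every rooted graph, every choice of rationally independent exponents, every initial condition and every $f\in\mathcal F(\Omega)$. In each case $\sup_fJ<\infty$.*

*Given (ii), one may take $\phi(z)=\arg\min_yV(y,z)$ in (iii) and (iv). The resulting $\sigma$ satisfies $\sigma(s\xi)=s\sigma(\xi)$ for all real $s$.*

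*Proof.* **(i) implies (ii).** Restrict attention to $f(t,x)=M(t)x$, with $M(\cdot)$ piecewise constant in $\Omega$. Then $\xi=x_1-x_2$ and $v=u_1-u_2$ satisfy $\dot\xi=M(t)\xi+Bv$. Define

$$V_0(\xi_0)=\inf\ \sup_{M(\cdot)}\int_0^\infty(|\xi|^2+|v|^2)\,dt,\qquad \xi(0)=\xi_0,$$

where the infimum is over causal rules $M(\cdot)\mapsto v$. It is finite by (i).

The rules form a vector space, and $(\xi,v)$ depends linearly on the pair consisting of $\xi_0$ and the rule. Hence $V_0$ is convex and $V_0(s\xi)=s^2V_0(\xi)$. A finite convex function is locally Lipschitz. By homogeneity, there is therefore $L$ such that $|\eta|\le L|\xi|$ for every subgradient $\eta\in\partial V_0(\xi)$.

Fix $\xi_0$, $\eta\in\partial V_0(\xi_0)$, $M\in\Omega$ and $h>0$. Choose a rule whose worst-case cost is at most $V_0(\xi_0)+h^2$. All signals equal to $M$ on $[0,h)$ produce the same input on that interval and the same state $\xi(h)$. The continuation of the rule is a causal rule for $\xi(h)$. Thus

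$$V_0(\xi_0)+h^2\ge\int_0^h(|\xi|^2+|v|^2)\,dt+V_0(\xi(h)).$$

Use $V_0(\xi(h))-V_0(\xi_0)\ge\eta^\top(\xi(h)-\xi_0)$ and $|v|^2+\eta^\top Bv\ge-|B^\top\eta|^2$. This gives

$$h^2\ge\int_0^hH_M(\xi(t),\eta)\,dt,\qquad H_M(\xi,\eta):=|\xi|^2+\eta^\top M\xi-|B^\top\eta|^2 .$$

The integral $\int_0^h|v|^2$ stays bounded as $h\to0$. The Cauchy–Schwarz and Gronwall inequalities then give $\max_{[0,h]}|\xi-\xi_0|\to0$. Dividing by $h$ and passing to the limit yields

$$H_M(\xi_0,\eta)\le0\quad\text{for all }\eta\in\partial V_0(\xi_0),\ M\in\Omega. \tag{18}$$

To smooth $V_0$, let

$$V(\xi)=\min_\omega\Big\{V_0(\omega)+\frac{|\xi-\omega|^2}{2\varepsilon}\Big\}+\frac\varepsilon2|\xi|^2 .$$

The first term is the Moreau envelope of $V_0$. It is convex and has a Lipschitz gradient, equal to $\eta=(\xi-\omega)/\varepsilon\in\partial V_0(\omega)$, where $\omega$ is the minimizer [20]. So $V$ has the required convexity, regularity and homogeneity.

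Since $\xi=\omega+\varepsilon\eta$ and $\nabla V(\xi)=\eta+\varepsilon\xi$, the pair $(\xi,\nabla V(\xi))$ differs from $(\omega,\eta)$ by $O(\varepsilon)|\omega|$. The quadratic forms $H_M$ have uniformly bounded coefficients. For small $\varepsilon$, (18) therefore gives

$$H_M(\xi,\nabla V(\xi))\le O(\varepsilon)|\omega|^2\le\tfrac12|\xi|^2 .$$

This is (17) with $\beta=1/2$.

**(ii) implies (iii).** Strong convexity makes $\phi(z)=\arg\min_yV(y,z)$ well defined, and homogeneity gives $\phi(sz)=s\phi(z)$. Let $\mu$ be the convexity modulus of $V$ and $L'$ a Lipschitz constant of $\nabla V$. Since $\nabla_yV(\phi(z),z)=0$ for every $z$,

$$\mu|\phi(z)-\phi(z')|\le|\nabla_yV(\phi(z'),z)|\le L'|z-z'|.$$

Thus $\phi$ is Lipschitz. The function $U(z)=V(\phi(z),z)$ is continuously differentiable, with gradient $\nabla_zV(\phi(z),z)$, and $0\le U(z)\le C|z|^2$.

Let $\xi=(y,z)$ be the difference of two solutions with a common drift in $\mathcal F(\Omega)$. At almost every time, $\dot\xi=M\xi+Bv$ for some $M\in\Omega$ and some $v$. Put $\hat\xi=(\phi(z),z)=\xi-B\sigma(\xi)$. Then $B^\top\nabla V(\hat\xi)=0$, and (17) gives

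$$\dot U=\nabla V(\hat\xi)^\top M\big(\hat\xi+B\sigma(\xi)\big)\le-\beta|\hat\xi|^2+C|\hat\xi||\sigma(\xi)|\le-\frac\beta2|\hat\xi|^2+C|\sigma(\xi)|^2 .$$

Integrating and using $|\xi|\le|\hat\xi|+|\sigma(\xi)|$ proves (5). The constants depend only on $V$, $\beta$ and $\Omega$.

**(iii) implies (iv).** Apply Theorem 1, whose bound is uniform in $f$.

**(iv) implies (i).** On the graph with two nodes and one edge, the protocol defines a causal rule satisfying (16). ∎

**Remark 3.** If (3) holds, then $V(\xi)=\frac\tau4\xi^\top Q^{-1}\xi$ satisfies (17). Indeed, with $\eta=Q^{-1}\xi$,

$$2\eta^\top(A+D_1\Delta)\xi\le\eta^\top(AQ+QA^\top+\gamma^2D_1D_1^\top+Q^2)\eta .$$

In this case $\sigma(\xi)=(B^\top Q^{-1}B)^{-1}B^\top Q^{-1}\xi$, a normalized form of the gain in [1]. With protocol (4), the graph-free LMI of [1] therefore suffices on all rooted directed graphs.

**Remark 4.** Necessity in Theorem 2 concerns the whole class $\mathcal F(\Omega)$, including its time-varying members, and the worst-case cost (16). For one particular autonomous drift, Theorem 1 gives a sufficient condition, which we do not claim to be necessary.

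## IV. Extensions

Leader-follower consensus is already covered. A leader is a root without incoming edges, so (4) assigns it zero input and all followers converge to its trajectory.

The reduction to two agents also preserves convergence rates.

**Corollary 1.** *Suppose that statement (i) of Theorem 2 holds with the integrand multiplied by $\exp(2\nu t)$, where $\nu>0$. Replace $\kappa_{ij}$ in (4) by $\kappa_{ij}\exp(2\nu t)$. Then there is a coupling function, independent of the graph, for which*

$$\exp(\nu t)\,|x_i(t)-x_j(t)|\to0$$

*and the weights converge, for every rooted graph, all rationally independent exponents and all $f\in\mathcal F(\Omega)$. Such a $\nu$ exists whenever the statements of Theorem 2 hold.*

*Proof.* Multiplying states and inputs by $\exp(\nu t)$ maps $\mathcal F(\Omega)$ bijectively onto $\mathcal F(\Omega+\nu I)$ and removes the weight from the cost. Apply Theorem 2 to $\Omega+\nu I$. The resulting $\sigma$ is homogeneous, so the modified protocol becomes (4) in the new variables. Finally, (17) persists for $\Omega+\nu I$, with a smaller $\beta$, when $\nu$ is small. ∎

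If neighbors exchange their inputs, the input need not enter affinely.

**Corollary 2.** *Let $\dot x_i=G(x_i,u_i)$, with $G$ globally Lipschitz. Suppose that a globally Lipschitz map $k$, with $k(0)=0$, and a constant $g$ satisfy*

$$\|x-x'\|_T\le g\big(|x(0)-x'(0)|+\|u-u'-k(x-x')\|_T\big)$$

*for all $T$ and all pairs of solutions. Put $\sigma_{ij}=u_i-u_j-k(x_i-x_j)$ and $\dot u_i=-\sum_ja_{ij}c_{ij}\sigma_{ij}$. Adapt the weights from $\sigma_{ij}$ as in (4), with rationally independent exponents. Then consensus is reached on every rooted graph, and the weights converge.*

*Proof.* Regard $(y,z)=(u,x)$ as the state and $\dot u$ as the input, and take $\phi=k$. The hypothesis bounds $\|x-x'\|_T$, and $|u-u'|\le|\sigma|+|k(x-x')|$. Hence $\sigma$ is admissible, and Theorem 1 applies. ∎

On undirected graphs one can keep the symmetric weights of [1]. Powers can then replace the logarithms, and the exponents need only be distinct.

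**Theorem 3.** *Let $\mathcal G$ be undirected and connected, and let $\sigma$ be odd and admissible. In (4), take $c_{ij}=\rho_{ij}^{1+\theta_{ij}}$, with $\kappa_{ij}$, $\theta_{ij}$ and $\rho_{ij}(0)$ symmetric in $i,j$. If different undirected edges have different exponents $\theta_e\in[0,1/10]$, then all conclusions of Theorem 1 hold.*

*Proof.* The weights remain symmetric. Steps 1 and 2 of the proof of Theorem 1 apply with $\bar c=S^{11/10}$. Let $E=\frac12\sum_ec_e|\sigma_e|^2$, counting each undirected edge once. By (10) and the oddness of $\sigma$,

$$\dot E=-\sum_i|u_i|^2+\sum_ec_e\sigma_e^\top w_e+\frac12\sum_e\dot c_e|\sigma_e|^2 .$$

Integrating and using (8) and (9) gives

$$\sum_i\|u_i\|^2\le C\bar c(S+\bar X^2)\le CS^{17/6}.$$

Choose an edge with $\rho_e(T)=S$. Let $\mathcal W$ be the set of nodes reachable from one of its ends through edges with $\rho_{e'}(T)<S/C_1$. By (8), the other end is outside $\mathcal W$. The cut around $\mathcal W$ is therefore nonempty, and its edges satisfy $S/C_1\le\rho_{e'}(T)\le S$.

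Internal terms cancel in $\sum_{i\in\mathcal W}u_i$, leaving one term $\pm c_{e'}\sigma_{e'}$ for each cut edge. As in (13), its squared norm is within constant factors of $S^{3+2\theta_{e'}}$ for large $S$. The unique largest exponent in the cut dominates. Hence $S^3\le CS^{17/6}$ for large $S$, which bounds $S$. Step 6 completes the proof. ∎

## V. Examples

Both examples are verified analytically.

**Example 1 (an infinite gap over linear coupling).** Identify $\mathbb R^2$ with $\mathbb C$, and consider

$$\dot y_i=u_i,\qquad \dot z_i=-z_i+\delta y_i-\bar\delta\,\bar z_i,\qquad |\delta(t)|\le\gamma, \tag{19}$$

where $y_i,z_i,u_i,\delta\in\mathbb C$ and $\delta$ is unknown. Let $\Omega_\gamma$ be the corresponding set of real $4\times4$ matrices. This example is in the spirit of the single-system examples in [15], [21].

Take $\phi(z)=z^3/|z|^2$, with $\phi(0)=0$. This map is globally Lipschitz, and $\bar z\phi(z)=z^2$. The difference $(y,z)$ of two solutions satisfies

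$$\frac d{dt}|z|^2=-2|z|^2+2\operatorname{Re}\big(\delta z^2-\overline{\delta z^2}\big)+2\operatorname{Re}(\delta\bar z\sigma)\le-|z|^2+\gamma^2|\sigma|^2 .$$

Together with $|y|\le|z|+|\sigma|$, this proves (5). Thus the same protocol (4), with rationally independent exponents, works on every rooted graph for **every** $\gamma$.

Now let $\gamma\ge2$, and let $F$ be any real $2\times4$ matrix. We find a constant $\delta$ for which $\ker F$ contains a nonzero equilibrium of the uncontrolled agent. If $\ker F$ contains a nonzero vector with $z=0$, take $\delta=0$. Otherwise, $\ker F=\{y=az+b\bar z\}$ for some $a,b\in\mathbb C$. On this plane, the real linear map $z\mapsto\dot z$ has determinant

$$D(\delta)=|\delta a-1|^2-|\delta b-\bar\delta|^2,\qquad D(0)=1 .$$

If $|a|\ge1/\gamma$, then $D(1/a)\le0$. If $|a|<1/\gamma$, choose $|\delta|=\gamma$ with $|\delta b-\bar\delta|=\gamma(1+|b|)$. Then $D(\delta)<4-\gamma^2\le0$. In either case $D$ vanishes somewhere in the disk $|\delta|\le\gamma$, which gives the required equilibrium $x^*$.

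Place some agents at $x^*$ and the others at $0$. Every protocol of the form $u_i=F\sum_ja_{ij}c_{ij}(x_i-x_j)$ leaves them there, whatever law generates the scalar weights. This includes the protocols of [1] and [6]. By Theorem 2, no quadratic $V$ satisfies (17) for $\Omega_\gamma$, since a quadratic $V$ would give a linear $\sigma$.

**Example 2 (identical parameters can fail).** Let $\dot y_i=u_i$ and $\dot z_i=y_i$ in $\mathbb R^3$. Let $\zeta_1,\zeta_2,\zeta_3$ be the cyclic permutations of $(2,-1,-1)$, and let $r(z)$ be the distance from $z$ to the union of the three lines they span. Write $P_k(z)$ for the sum of the $k$th powers of the coordinates of $z$. Define

$$\phi(z)=-\frac{P_3(z)}{|z|^2}\mathbf 1-\frac{r(z)}{|z|}z,\qquad\phi(0)=0 .$$

This map is odd, homogeneous of degree one and globally Lipschitz. For $W=P_4^{1/2}$ and $z\ne0$,

$$\nabla W^\top\phi=-\frac2W\Big(\frac{P_3^2}{|z|^2}+\frac{rP_4}{|z|}\Big)<0,$$

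because $P_3$ does not vanish at nonzero points of the three lines. By homogeneity, $\nabla W^\top\phi\le-\beta|z|^2$ for some $\beta>0$. Differences of solutions obey $\dot z=\phi(z)+\sigma$, so $\dot W\le-\frac\beta2|z|^2+C|\sigma|^2$. Hence $\sigma$ is admissible.

On the directed triangle, give all edges the same $\kappa$, $\theta$ and $\rho(0)$. Start with equal $y_i$ and with $z_i-z_{i-1}=\zeta_i$, which is possible because $\sum_i\zeta_i=0$. Then $\sigma_e=\mathbf 1$ on every edge, so all inputs coincide. The relative states never change, and the weights diverge. The hypothesis on the exponents therefore cannot be deleted from Theorem 1.

## VI. Conclusion

For identical agents with a constant input matrix and an uncertain time-varying drift in the class (15), consensus at finite worst-case quadratic cost is achievable on all fixed rooted graphs exactly when it is achievable for two agents. Inequality (17) is the exact condition. It is attained by a fully distributed protocol with monotone edge weights and rationally independent exponents. Useful bounds on the final weights, robustness to measurement noise and switching graphs are not addressed here.
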